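# A Sharp Dimension Limit and an Arcsine Law for Validation-Tuned Trimmed Ridge Screening with Tensor Responses and Independent Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimmed ridge regression screens the $q=pd_1d_2$ coefficients that link $p$ predictors to a $d_1\times d_2$ response. Its ultrahigh dimensional selection guarantees concern a prescribed threshold, whereas the TrimTenRidge procedure of Zhao et al. (2026) chooses the penalty by generalized cross-validation and the threshold by validation error. We determine how far selection consistency extends to this choice.

We assume independent sub-Gaussian predictors, regular sub-Gaussian errors, boundedly many effects of constant size, $p/n\to\infty$ and $\log q=o(n)$. The training and validation sets have sizes of order $n$, and all thresholds are searched. The ridge estimator then ranks the coefficients correctly. Nevertheless, the procedure tuned on one split is selection consistent **if and only if $q=o(n\sqrt{\log n})$**, and it selects a nonvanishing fraction of all null coefficients once $q$ reaches order $n^2$.

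For a response of fixed size, we find the limit law of the number of false selections between these scales, and show that averaging over a fixed number of splits does not remove them. When $p\gg n^2d_1d_2$ and the response covariance is close to a multiple of the identity, the false positive rate converges in law, for every penalty, to a transformed arcsine variable with median 12%. Fitting one scalar on the validation set restores consistency throughout the range $\log q=o(n)$.

## 1 Introduction

In imaging and shape genetics, each subject contributes an array of measurements, and the candidate predictors far outnumber the subjects. A screening method must say which predictors matter and which parts of the array they affect.

Motivated by a genome-wide study of facial shape, Zhao et al. (2026) proposed TrimTenRidge, which fits a tensor ridge regression and deletes the coefficients below a threshold. Following Shao and Deng (2012), they state a selection theorem that allows $\log p$ to grow like a power of $n$. That theorem uses a deterministic penalty and threshold. Their algorithm instead uses generalized cross-validation (GCV) for the penalty and the prediction error on a validation set for the threshold.

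Their supplementary tables suggest that the difference matters. In one setting with fifteen true coefficients, the top 15.78 ranks contain all fifteen on average, yet the reported rate of false selection is 0.69. The ranking is almost perfect there, so the difficulty lies in the threshold.

This paper identifies the exact reach of the tuning rule in a favorable model, with independent sub-Gaussian predictors, boundedly many effects of constant size, $p/n\to\infty$ and a search over all thresholds. Let $q$ be the number of coefficients, and let the training and validation sizes be of order $n$, with $\log q=o(n)$. There are three contributions.

1. **A sharp limit.** With GCV and one split, selection is consistent exactly when $q=o(n\sqrt{\log n})$ (Theorem 2.7). No other penalty or split ratio carries it to $p\gg n\sqrt{\log q}$ (Theorem 2.2).
2. **Exact error laws.** For a response of fixed size and $n\sqrt{\log n}\ll q\ll n^2$, the number of false selections has order $q^2/\{n^2\log(n^2/q)\}$, and we find its limit law (Theorem 2.3). For larger $p$ and a nearly scalar response covariance, the false positive rate obeys an arcsine law (Theorem 2.4).
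3. **A repair.** Rescaling each candidate by one fitted scalar gives consistency whenever $\log q=o(n)$ (Theorem 2.9).

The related literature falls into three groups. The first concerns thresholded ridge estimators. Shao and Deng (2012) and Zhang and Politis (2022) prove selection results for prescribed thresholds and use cross-validation in their experiments. Wang and Leng (2016) study the ranking by ridge and ridgeless coefficients, and Fan and Lv (2008) connect ridge regression with marginal screening. Ho and Nguyen (2025) choose a threshold consistently by an information criterion when $p$ is fixed.

The second concerns overselection by validation. In fixed dimension, validation noise causes overfitting with positive probability, and a dominant validation set cures it (Shao, 1993; Lei, 2020). Random walk laws for the excess model size are due to Shibata (1976), Woodroofe (1982) and Zhang (1993), and we borrow their reduction to the minimum of a walk. For the lasso, even the prediction-optimal penalty can overselect (Meinshausen and Bühlmann, 2006), but under Gaussian errors and design conditions cross-validation inflates the model only by logarithmic factors (Chetverikov et al., 2021). Our situation differs in three ways. The prediction-optimal threshold is consistent, the validated one can retain a fixed fraction of all $q$ coefficients, and changing the split does not help.

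The third concerns tuning untrimmed ridge regression for prediction, in proportional dimension (Hastie et al., 2022) or under weak signals (Shen and Xiu, 2026). Our auxiliary Lemma 2.6 is of this type. We know of no earlier dimension boundary or limit law for the validated threshold when $p/n\to\infty$.

Section 2 states the results, Section 3 evaluates the limit law, and Section 4 discusses the scope. All proofs are in the appendix.

## 2 Methodology

### 2.1 Notation and preliminaries

The tensor model is $\mathscr Y_{:ij}=X\mathscr A_{:ij}+\mathscr E_{:ij}$ for $i\le d_1$ and $j\le d_2$. Every step of the procedure acts on fibers or entries, so we arrange the $d=d_1d_2$ fibers as columns:
$$Y=XA+E,\qquad X\in\mathbb R^{n\times p},\quad A\in\mathbb R^{p\times d},\quad q=pd.$$
This is the training set. The independent validation set $Y_v=X_vA+E_v$ has $m$ rows. A generic row is $y=A^Tx+e$, with $\Sigma=\operatorname{Cov}(e)$ and $\Omega=\operatorname{Cov}(y)$. The columns of $X$ and $Y$ are $X_k$ and $Y_l$.

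Let $\mathcal I$ be the support of $A$. Entries outside $\mathcal I$ are *null*. Predictor $k$, or row $k$ of $A$, is *active* if $A_{k:}\ne0$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $W$ is a standard Brownian motion. Limits are taken as $n\to\infty$. For random quantities, $\to$ means convergence in probability and $\Rightarrow$ convergence in law. The relation $U\gtrsim_P U'$ means $U'/U=O_P(1)$, and "with high probability" means with probability tending to one. The positive constants $c,C$ do not depend on $n$.

### 2.2 The ridge estimator and its ranking

The ridge estimator is
$$\hat B=X^T(XX^T+hI_n)^{-1}Y .$$
Unless GCV is specified, $h\in[0,\infty)$ is **any function of the training data**. The first three conditions below are assumed in every result, for some constant $K$.

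- **Condition (C1).** The rows are i.i.d. The coordinates of $x$ are independent, with mean 0, variance 1 and $\psi_2$ norm at most $K$. The error $e$ is centered and independent of $x$, with $\|\langle u,e\rangle\|_{\psi_2}\le K\|u\|$ for all $u$, $\Sigma\succeq K^{-1}I_d$ and $\operatorname{Var}\|e\|^2\le Kd$.
- **Condition (C2).** $1\le|\mathcal I|\le K$, and $K^{-1}\le|A_{kl}|\le K$ on $\mathcal I$.
- **Condition (C3).** $p/n\to\infty$ and $\log q=o(\min(n,m))$.

The response size $d$ may grow. Some results also use the following condition.

- **Condition (C4).** The size $d$, the nonzero rows of $A$ and the law of $e$ do not depend on $n$, and $n/(n+m)\to f\in(0,1)$.

Errors with i.i.d. entries from a fixed centered, nondegenerate sub-Gaussian law satisfy (C1). The eigenvalues of $\Omega=\Sigma+A^TA$ lie in $[c,C]$.

The theorem of Zhao et al. (2026) concerns the projection $B=X^T(XX^T)^{-1}XA$, while their simulations are scored against $A$. Their eigenvalue and norm conditions hold here, because the positive eigenvalues of $X^TX$ are asymptotic to $p$ and $\|B\|\le\|A\|$. The following lemma shows that both targets point to the same set, and that a perfect threshold exists.

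**Lemma 2.1.** *With high probability, the $|\mathcal I|$ entries of largest absolute value are those in $\mathcal I$, both for $\hat B$ and for $B$. Among all trimmed versions $\tilde B$ of $\hat B$, the excess prediction risk $\|\tilde B-A\|^2$ is then minimized exactly by the one that keeps $\mathcal I$.*

### 2.3 Variable selection by a validated threshold

Let $\tilde B^{(j)}$ keep the $j$ entries of $\hat B$ of largest absolute value, with ties broken by index, and set the others to zero. Put
$$L(B')=\|Y_v-X_vB'\|^2 .$$
The selected set $\hat{\mathcal I}$ consists of the entries kept by any minimizer of $L(\tilde B^{(j)})$ over $0\le j\le q$. This is Steps 4 and 5 of Zhao et al. (2026) with the finest grid. The number of false selections is $V=|\hat{\mathcal I}\setminus\mathcal I|$. It is governed by
$$\gamma=\frac{\sqrt{nm}}{2(p+h)},\qquad \kappa=q\gamma^2 .$$

**Theorem 2.2.** *With high probability, $\mathcal I\subset\hat{\mathcal I}$. Moreover:*

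*(a) If $\gamma^2\log n\to\infty$, then $\Pr(V=0)\to1$.*

*(b) If $\gamma^2\log q=O_P(1)$, then $\limsup\Pr(V=0)<1$.*

*(c) If $\gamma^2\log q\to0$, then $V\to\infty$ and*
$$\frac Vq\gtrsim_P\frac1{(1+\kappa)\log(\mathrm e+\kappa)} .$$

Since $\gamma\le(n+m)/(4p)$, part (c) applies to every penalty and every split allowed by (C3) as soon as $p\gg(n+m)\sqrt{\log q}$.

The cause is shrinkage. Even at $h=0$, the estimator shrinks the coefficients by the factor $n/p$. A null entry of standardized size $z$ raises $L$ by about $4\gamma^2z^2$ on average, with a standard deviation of order $\gamma z$. For small $\gamma z$, the validation curve resembles a random walk with very little drift. The next two theorems make this exact.

**Theorem 2.3.** *Assume (C4). Suppose that $\gamma/\gamma_n\to1$ for a deterministic sequence with $q\gamma_n^2\to\infty$, and put $\mu_n=\gamma_n\sqrt{2\log(q\gamma_n^2)}$.*

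*(a) If $\mu_n\to\mu\in(0,\infty)$, then $V\Rightarrow\operatorname{argmin}_{j=0,1,\dots}\{\mu j+W(j)\}$, and*
$$\Pr(\hat{\mathcal I}=\mathcal I)\to\exp\Big\{-\sum_{j\ge1}\frac{\Phi(-\mu\sqrt j)}j\Big\}.$$

*(b) If $\mu_n\to0$, then $\mu_n^2V\Rightarrow\operatorname{argmin}_{t\ge0}\{t+W(t)\}$.*

For the next regime, define the increasing bijection of $[0,1]$
$$\psi(u)=\int_0^u\{\Phi^{-1}(1-s/2)\}^2\,ds .$$

**Theorem 2.4.** *Suppose that, for some $\omega=\omega_n>0$,*
$$\sum_{l,l'}\big|\Omega_{ll'}-\omega^2 1\{l=l'\}\big|=o(d).\tag{1}$$
*If $\kappa\to\kappa_0\in[0,\infty)$, then*
$$\psi(V/q)\Rightarrow\operatorname*{argmin}_{0\le t\le1}\{\sqrt{\kappa_0}\,t+W(t)\}.$$
*In particular, if $p/(nmd)\to\infty$, then for every choice of the penalty*
$$\Pr(V/q\le u)\to\frac2\pi\arcsin\sqrt{\psi(u)},\qquad0\le u\le1.\tag{2}$$

Condition (1) always holds for $d=1$. It also holds when the error entries are i.i.d. and $d\to\infty$. The limit (2) depends on neither the effect sizes nor the distributions of the predictors and errors.

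Changing the target to $B$, or shortening the grid, does not make the choice reliable. Write $\mathcal M_{B,a}=\{(k,l):|B_{kl}|>a\}$. The inclusions in part (a) below are those in the selection theorem of Zhao et al. (2026).

**Corollary 2.5.** *(a) Assume (1) and $\kappa\to\kappa_0<\infty$. For every bounded sequence $u_n\ge1$,*
$$\Pr\big(\mathcal M_{B,au_n}\subset\hat{\mathcal I}\subset\mathcal M_{B,a/u_n}\text{ for some }a>0\big)\to0.$$

*(b) Assume (C4) and $\log q=O(\log n)$. Restrict the search to $j\le J$, where $J$ is deterministic, $J\to\infty$, $J=o(q)$ and $\gamma^2J\log(q/J)\to0$. Then $V/J$ converges to the arcsine law on $[0,1]$.*

### 2.4 Tuning parameters

The GCV criterion of Zhao et al. (2026) can be written as
$$\mathrm{GCV}(h)=\frac{n\|(XX^T+hI)^{-1}Y\|^2}{\{\operatorname{tr}(XX^T+hI)^{-1}\}^2}.$$
Put $\rho=d\|A\|^2/\operatorname{tr}\Omega$, which lies in $[c,C]$. Let $\hat h$ minimize GCV over $[0,h_{\max}]$, where $q/\rho\le h_{\max}<\infty$.

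**Lemma 2.6.** *We have $q/(p+\hat h)=O_P(1+\sqrt q/n)$. If $q=o(n^2)$, then $\rho(p+\hat h)/q\to1$.*

Thus GCV responds to many signal-free fibers by shrinking more, and the relevant dimension becomes $q$ rather than $p$.

**Theorem 2.7.** *Let $h=\hat h$ and $m\asymp n$.*

*(a) $\Pr(\hat{\mathcal I}=\mathcal I)\to1$ if and only if $q=o(n\sqrt{\log n})$.*

*(b) If $q\gg n\sqrt{\log n}$, then*
$$\frac Vq\gtrsim_P\frac{1}{(1+n^2/q)\log(\mathrm e+n^2/q)}.$$
*In particular, $V\gtrsim_Pq$ when $q\ge cn^2$.*

*(c) If (C4) holds and $q=o(n^2)$, then Theorem 2.3 applies with*
$$\mu_n^2\sim\frac{\rho^2nm\log(n^2/q)}{2q^2}.$$

Step 6 of TrimTenRidge averages the penalties and thresholds over 100 random splits. In each split, let the threshold be any number between the largest discarded and the smallest retained absolute coefficient. Let $\bar V$ count the false selections when the two averages are used to fit and trim the ridge estimator on all $n+m$ observations.

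**Corollary 2.8.** *Assume (C4), $h_{\max}=O(p)$ and a fixed number of splits. If $n\sqrt{\log n}\ll q\ll n^2$, then $\bar V/q=(q/n^2)^{f+o_P(1)}$. If $q\ge cn^2$, then $\bar V\gtrsim_Pq$.*

The remedy is to undo the shrinkage before comparing candidates. This idea appears in the rescaled elastic net (Zou and Hastie, 2005) and the relaxed lasso (Meinshausen, 2007). It is also implicit in the practice of tuning polygenic scores by validation correlation.

**Theorem 2.9.** *Let $n=O(m)$, and let the penalty be arbitrary. Minimize $L(s\tilde B^{(j)})$ over $s\in\mathbb R$ and $0\le j\le q$. With high probability, every minimizer keeps exactly the entries in $\mathcal I$.*

For $m\asymp n$, the range $\log q=o(n)$ is essentially the largest possible. Take standard normal errors and a single coefficient equal to 1 at a uniformly random position. The mutual information between the position and the data is at most $(n+m)/2$, so Fano's inequality rules out consistent selection when $\log q\ge n+m$.

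## 3 Numerical Illustration

With $z=\Phi^{-1}(1-u/2)$, we have $\psi(u)=u+2z\varphi(z)$. Table 1 evaluates the limit (2); it is not a simulation. The limiting median false positive rate is 0.124.

**Table 1.** The limit law of the false positive rate.

| $u$ | 0.001 | 0.01 | 0.05 | 0.25 | 0.50 |
|---|---|---|---|---|---|
| $\psi(u)$ | 0.013 | 0.084 | 0.279 | 0.724 | 0.929 |
| $\lim\Pr(V/q>u)$ | 0.93 | 0.81 | 0.65 | 0.35 | 0.17 |

The setting quoted in the introduction has 500 observations and $q=4\times10^7$. Its combination of an accurate ranking with many false selections agrees qualitatively with Theorem 2.7, although it also contains small background effects.

Zhao et al. (2026) report rates near $10^{-3}$ in some other settings with $q>n^2$. They do not give their grid or split ratio, so we claim no quantitative match. A grid that stops early caps the rate, and in the setting of Corollary 2.5(b) the cap determines the order of $V$.

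## 4 Discussion

In the model studied here, the ridge ranking is correct whenever $\log q=o(n)$, but GCV followed by validation on one split uses it consistently only when $q=o(n\sqrt{\log n})$. Hence no ultrahigh dimensional selection theorem for this rule can hold over a class that contains the model. One fitted scalar closes the gap.

We have not treated linkage disequilibrium, dense background effects, criteria that average the loss over folds, or a growing number of splits. In particular, the repair is proved only under (C1)–(C3), and we draw no conclusion about the loci reported in the facial shape study.

## Appendix

### The training scores and proof of Lemma 2.1

Put $Z=(p+h)\hat B/\sqrt n$ and $Z^\circ=X^TY/\sqrt n$. Let $z_1\ge\dots\ge z_{q_0}$ be the absolute values of the null entries of $Z$, where $q_0=q-|\mathcal I|$. Let $F_j$ keep the first $j$ of these entries of $Z$ and vanish elsewhere, and put $T_j=\|F_j\|^2=\sum_{i\le j}z_i^2$.

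**Lemma A.1.** *There are $\delta\asymp\sqrt{n/p}$ and variables $\xi_{kl}$ with $\|\xi_{kl}\|_{\psi_2}\le C$ such that, with high probability, for all $h\ge0$ and all null $(k,l)$,*
$$|Z^\circ_{kl}|\le\xi_{kl},\qquad|Z_{kl}-Z^\circ_{kl}|\le5\delta\xi_{kl}.\tag{3}$$
*Moreover:*

*(i) $Z_{kl}/\sqrt n-A_{kl}\to0$ for $(k,l)\in\mathcal I$.*

*(ii) $\max_{j\ge1}T_j/\{j\log(\mathrm eq/j)\}=O_P(1)$.*

*(iii) For fixed $t>0$, $q^{-1}\#\{j:z_j>t\}-d^{-1}\sum_l2\Phi(-t/\sqrt{\Omega_{ll}})\to0$.*

*(iv) $z_1^2\ge c\log n$ with high probability.*

*Proof.* Let $\Delta=XX^T/p-I$ and $\theta=p/(p+h)$, so that $XX^T+hI=(p+h)(I+\theta\Delta)$. The $p$ columns of $X$ are independent, centered, isotropic and uniformly sub-Gaussian. For such vectors and $p\ge n$, we have $\|\Delta\|_{op}\le\delta:=C\sqrt{n/p}$ with probability at least $1-2\mathrm e^{-n}$ (Vershynin, 2018, Theorem 4.6.1). By Bernstein's inequality and (C3), also $\max_k\|X_k\|^2\le2n$ and $\max_l\|Y_l\|^2\le Cn$ with high probability.

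On these events, $\Delta_k=\Delta-X_kX_k^T/p$ has operator norm at most $2\delta$. The Sherman–Morrison formula gives
$$Z_{kl}=\frac{n^{-1/2}X_k^T(I+\theta\Delta_k)^{-1}Y_l}{1+\theta p^{-1}X_k^T(I+\theta\Delta_k)^{-1}X_k},$$
and the denominator lies in $[1,1+4n/p]$. For null $(k,l)$, define
$$\xi_{kl}=1\{\|\Delta_k\|_{op}\le2\delta,\ \|Y_l\|^2\le Cn\}\sum_{r\ge0}\frac{|X_k^T\Delta_k^rY_l|}{(4\delta)^r\sqrt n}.$$
Since $X_k$ is independent of $(\Delta_k,Y_l)$, the $r$th term has $\psi_2$ norm at most $C2^{-r}$. A Neumann expansion shows that the numerator of $Z_{kl}$ is within $4\delta\xi_{kl}$ of $Z^\circ_{kl}$. This proves (3).

For (i), $|Z_{kl}-Z^\circ_{kl}|/\sqrt n\le2\delta\|X_k\|\|Y_l\|/n\to0$, and the law of large numbers applies to $Z^\circ_{kl}/\sqrt n$.

For (ii), the variable $\Lambda=q^{-1}\sum\exp(c\xi_{kl}^2)$ has bounded mean for small $c$. Since $|Z_{kl}|\le2\xi_{kl}$, Jensen's inequality gives $\exp\{cT_j/(4j)\}\le q\Lambda/j$ for all $j\ge1$.

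For (iii), condition on $Y_l$. The null entries in column $l$ of $Z^\circ$ are then independent. By the Berry–Esseen theorem, their distribution functions are within $C\sum_i|Y_{il}|^3/\|Y_l\|^3=O_P(n^{-1/2})$ of that of $N(0,\|Y_l\|^2/n)$. The proportion exceeding $t$ in absolute value therefore differs from $2\Phi(-t/\sqrt{\Omega_{ll}})$ by $o(1)$ in $L^1$, uniformly in $l$. Average over $l$. The result transfers to $Z$ because, for each $\epsilon>0$, the expected proportion of entries with $5\delta\xi_{kl}>\epsilon$ tends to zero.

For (iv), take $t^2=\|Y_1\|^2\log n/(2n)$. By the same approximation, with high probability each null $|Z^\circ_{k1}|$ exceeds $t$ with conditional probability at least $n^{-1/3}$. There are at least $n$ such entries, so one of them does with high probability. On this column, the error in (3) is $O_P(\delta\sqrt{\log p})=o_P(\sqrt{\log n})$. ∎

*Proof of Lemma 2.1.* By (i), the entries of $Z$ in $\mathcal I$ have order $\sqrt n$. By (ii), $z_1=O_P(\sqrt{\log q})=o_P(\sqrt n)$. The proofs of (3), (i) and (ii) also apply with $e=0$ and $h=0$, which covers $B$. On $\mathcal I$,
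$$\hat B_{kl}=\frac n{p+h}\{A_{kl}+o_P(1)\},\tag{4}$$
so keeping such an entry lowers $\|\tilde B-A\|^2$. Keeping a nonzero null entry raises it. ∎

### The validation process

From now on, probabilities concerning the validation set are conditional on the training set. By passing to subsequences, we may treat training quantities that converge in probability as convergent. By discarding an event of small probability, we may treat those that are $O_P(1)$ as bounded.

Let $G$ be supported on $\mathcal I$ with $\|G\|\le C$. For $F$ vanishing on $\mathcal I$, put
$$U^G(F)=m^{-1/2}\langle E_v+X_vG,X_vF\rangle,\qquad U^G_j=U^G(F_j).$$
We omit the superscript when $G$ is clear.

**Lemma A.2.** *(i) $U(F)$ is centered, with variance between $c\|F\|^2$ and $C\|F\|^2$. Any fixed number of these variables with bounded $\|F\|$ are jointly asymptotically normal. If $F$ and $F'$ vanish on the active rows, then*
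$$\mathbb E\,U(F)U(F')=\operatorname{tr}\{F(\Sigma+G^TG)F'^T\}.$$

*(ii) For $i<j$ and $\lambda,\eta,v>0$,*
$$\Pr\Big(\max_{i\le k\le j}|U_k-U_i|\ge\lambda\Big)\le\frac{C(T_j-T_i)^2}{\lambda^4},\tag{5}$$
$$\Pr\big(|U_j|\ge\eta T_j\text{ for some }j\text{ with }T_j\ge v\big)\le\frac C{\eta^4v^2}.\tag{6}$$

*(iii) Uniformly in $j\ge1$, $\|X_vF_j\|^2/(mT_j)\to1$ and $U_j^2/(mT_j)\to0$.*

*Proof.* The variable $U(F)$ is a normalized sum of $m$ independent copies of
$$w=x^TFe+\sum_{(k,l)\in\mathcal I}G_{kl}\,x_k\langle x,F_{:l}\rangle .$$
Its mean is $\langle F,G\rangle=0$. By the triangle inequality, $\|F^Tx\|^2=\sum_l\langle x,F_{:l}\rangle^2$ has sub-exponential norm at most $C\|F\|^2$. Conditioning on $x$ then gives $\|x^TFe\|_{L^r}\le Cr\|F\|$ for $r\ge1$. The other terms of $w$ are boundedly many products of sub-Gaussian variables. Hence $w$ has sub-exponential norm at most $C\|F\|$. Also
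$$\operatorname{Var}w\ge\mathbb E\operatorname{Var}(w\mid x)=\operatorname{tr}(F\Sigma F^T)\ge\|F\|^2/K.$$
Lyapunov's theorem and the Cramér–Wold device give joint normality. The covariance formula holds because the inactive coordinates of $x$ are independent of $e+G^Tx$.

These moment bounds give $\mathbb E|U_j-U_i|^4\le C(T_j-T_i)^2$ for all $i<j$. Theorem 10.2 of Billingsley (1999) says that a bound $\Pr(|U_j-U_i|\ge\lambda)\le C(T_j-T_i)^2/\lambda^4$ for all $i<j$, with $T_j$ nondecreasing, implies the same bound for the maximum, up to a universal factor. This is (5). Applying (5) on each range $2^rv\le T_j<2^{r+1}v$ and summing over $r\ge0$ gives (6).

Part (iii) follows from Bernstein's inequality and a union bound, since $\log q=o(m)$. ∎

We shall use the following consequence. Suppose that, after rescaling, $j\mapsto T_j$ converges uniformly on a compact interval to a continuous function, and the covariances of $U_j$ converge. Then the rescaled process $U_j$ converges weakly in the uniform metric to the corresponding continuous Gaussian process. Indeed, (i) gives the finite-dimensional laws. For tightness, apply (5) on $O(1/\eta)$ intervals over each of which the rescaled $T_j$ increases by at most $\eta$.

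Each limiting objective below has an almost surely unique minimizer. Uniform weak convergence of the objectives therefore gives convergence in law of their minimizers on compact intervals.

### Proof of Theorem 2.2

By Lemma 2.1, the first $|\mathcal I|$ steps add the true entries. By (4) and the law of large numbers, adding $(k,l)\in\mathcal I$ changes $L$ by $-2m\hat B_{kl}\{A_{kl}+o_P(1)\}$, which is negative with high probability. Hence $\mathcal I\subset\hat{\mathcal I}$.

Take $G=A-\tilde B^{(|\mathcal I|)}=A+o_P(1)$. Expanding the square gives
$$L(\tilde B^{(|\mathcal I|+j)})-L(\tilde B^{(|\mathcal I|)})=4\gamma D_j,$$
where, uniformly in $j$,
$$D_j=\gamma\|X_vF_j\|^2/m-U_j=\{1+o_P(1)\}\gamma T_j-U_j.\tag{7}$$
Thus $V$ minimizes $D_j$, and $D_0=0$. If $V\ge j_0\ge1$, then $D_j\le0$ for some $j\ge j_0$. So (6) with $\eta=\gamma/2$ gives
$$\Pr(V\ge j_0)\le C(\gamma^2T_{j_0})^{-2}+o(1).\tag{8}$$

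*(a)* Use (8) with $j_0=1$ and Lemma A.1(iv).

*(b)* Here $\gamma z_1=O_P(1)$, and $U_1/z_1$ is asymptotically normal with variance at least $c$. Therefore $\liminf\Pr(D_1<0)>0$.

*(c)* Put $v=\min(\gamma^{-2},T_{q_0})$. By Lemma A.1(iii), $v\ge cq/(1+\kappa)$ with high probability. By Lemma A.1(ii), $z_1^2/v\to0$.

Fix $r$. For $1\le i\le r$, let $t_i=4^{-i}$, and let $j_i$ be the last index with $T_j\le t_iv$. Then $T_{j_i}/v\to t_i$. Apply Lemma A.2(i) to linear combinations of the $F_{j_i}$. Every subsequential limit $(g_i)$ of $(U_{j_i}/\sqrt v)$ is Gaussian, with covariance matrix between $c$ and $C$ times that of $(W(t_i))$. We can therefore write
$$g_i=\sqrt c\,W(t_i)+g_i',$$
where $(g'_i)$ is centered Gaussian, independent of $W$, and $\operatorname{Var}g_i'\le Ct_i$.

The sequence $W(t_i)/\sqrt{t_i}$ is a stationary Gaussian autoregression, so its maximum over $i\le r$ tends to infinity with $r$. Given $W$, the variable $g_i'/\sqrt{t_i}$ at the maximizing index has variance at most $C$. Hence, for each $\epsilon>0$, there is an $r$ such that
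$$\Pr\big(U_{j_i}>4\sqrt{t_iv}\text{ for some }i\le r\big)\ge1-\epsilon-o(1).$$
For such an $i$, (7) and $\gamma\sqrt v\le1$ give
$$D_{j_i}\le2\gamma t_iv-4\sqrt{t_iv}\le-2^{1-r}\sqrt v .$$

On the other hand, $D_j\ge-|U_j|$. By (5), outside an event of probability $C16^r\eta^2$ we have $D_j>-2^{-r}\sqrt v$ for every $j$ with $T_j\le\eta v$. Choosing $\eta$ small shows that $T_V\gtrsim_Pv$.

Lemma A.1(ii) now gives $(V/q)\log(\mathrm eq/V)\gtrsim_P1/(1+\kappa)$. For $u,s\in(0,1]$, the inequality $u\log(\mathrm e/u)\ge s$ implies $u\ge s^2/4$, and then $u\ge s/\{3\log(\mathrm e/s)\}$. This proves the stated bound. The resulting lower bound for $V$ is at least of order $\min(q,\gamma^{-2})/\log q$, which tends to infinity. ∎

### Proof of Theorem 2.3

Let $\omega^2=\max_l\Omega_{ll}$. Call one of the first $J$ null entries *clean* if its row is inactive, its column has $\Omega_{ll}=\omega^2$, and no other of the first $J$ shares its row.

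**Lemma A.3.** *Assume (C4) and $\log q=O(\log n)$. Let $J\ge1$ be deterministic with $\ell=\log(q/J)\to\infty$, and put $\tau=\omega\sqrt{2\ell}$. Then*
$$z_J/\tau\to1,\qquad\sum_{j\le J}(z_j-\tau)^2=o_P(J\tau^2),$$
*and all but $o_P(J)$ of the first $J$ null entries are clean.*

*Proof.* Given $Y$, the inactive rows of $Z^\circ$ are independent. Fix $u\ne0$. The variable $\langle u,Z^\circ_{k:}\rangle$ is a weighted sum of the entries of $X_k$. The squared weights sum to $u^T\Omega u+o_P(1)$, and the largest weight is $O_P(\sqrt{\log n/n})=o_P(1/\tau)$. Since $\log\mathbb E\,\mathrm e^{sx_k}=s^2/2+O(|s|^3)$ uniformly in $k$ and $|s|\le1$,
$$\tau^{-2}\log\mathbb E\{\exp(\lambda\tau\langle u,Z^\circ_{k:}\rangle)\mid Y\}\to\lambda^2u^T\Omega u/2\quad\text{for all }\lambda .$$
By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), this limit implies, for fixed $s>0$ and uniformly in inactive $k$,
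$$\Pr(|\langle u,Z^\circ_{k:}\rangle|>s\tau\mid Y)=\exp\Big[-\Big\{\frac{s^2\omega^2}{u^T\Omega u}+o_P(1)\Big\}\ell\Big].\tag{9}$$
Note that $p\mathrm e^{-\ell}=J/d$. If $s^2\omega^2>u^T\Omega u$, Markov's inequality shows that $o_P(J)$ inactive rows have such an exceedance. If $s^2\omega^2<u^T\Omega u$, Chebyshev's inequality shows that more than $2J$ do, with high probability.

Fix a small $\epsilon>0$. The expected number of entries with $5\delta\xi_{kl}>\epsilon\tau$ is at most $2q\exp(-c\epsilon^2\ell/\delta^2)=o(J)$. The null entries in active rows are boundedly many, and each is $O_P(1)$. Applying (9) to coordinate vectors therefore shows two things. First, $z_J>(1-2\epsilon)\tau$ with high probability. Second, only $o_P(J)$ of the $z_j$ exceed $(1+2\epsilon)\tau$. By Lemma A.1(ii), the squares of the latter sum to $o_P(J\ell)$. This proves the first two claims.

Apart from $o_P(J)$ rows, a row containing an unclean entry has $|\langle u,Z^\circ_{k:}\rangle|>(1-3\epsilon)\tau$ for some $u$ in the following finite set: the coordinate vectors of columns with $\Omega_{ll}<\omega^2$, and the half-sums and half-differences of two distinct coordinate vectors. Since $\Omega$ is positive definite, each such $u$ has $u^T\Omega u<\omega^2$. For small $\epsilon$, (9) shows that there are $o_P(J)$ such rows, and each has at most $d$ entries. ∎

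For $j\le J$, modify $F_j$ by deleting its unclean entries and replacing each remaining entry by $\tau$ times its sign. By Lemma A.3, the change has squared norm $o_P(J\tau^2)$, uniformly in $j$. Lemma A.2(i) then gives, uniformly in $i\le j\le J$,
$$T_j=\tau^2\{j+o_P(J)\},\qquad\mathbb E\,U_iU_j=\tau^2\omega^2\{i+o_P(J)\}.$$
Together with (7), this yields
$$\frac{D_j}{\tau\omega}=\gamma\sqrt{2\ell}\,\{j+o_P(J)\}-\frac{U_j}{\tau\omega}.\tag{10}$$
For fixed $J$, the variables $U_j/(\tau\omega)$ converge jointly to $W(j)$. For $J\to\infty$, the process $U_{\lfloor tJ\rfloor}/(\tau\omega\sqrt J)$ converges to $W$ on $[0,1]$.

Now assume the hypotheses of the theorem. Since $\kappa\le nmd/(4p)$ and $\kappa\to\infty$, we have $\log q=O(\log n)$. Take $J=\lceil M/\mu_n^2\rceil$ with $M$ fixed. Then $q/J\asymp q\gamma_n^2\log(q\gamma_n^2)$, so $\gamma\sqrt{2\ell}/\mu_n\to1$.

In case (a), (10) converges to $\mu j-W(j)$. In case (b), $\mu_nD_{\lfloor t/\mu_n^2\rfloor}/(\tau\omega)$ converges to $t-W(t)$ on $[0,M]$. In both cases, (8) gives $\limsup\Pr(V\ge J)\le C/M^2$. Let $M\to\infty$ and use the symmetry of $W$.

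The probability in (a) is the formula of Spitzer (1956): for a random walk $S_j$ with i.i.d. steps, $\Pr(S_j>0\text{ for all }j\ge1)=\exp\{-\sum_j\Pr(S_j\le0)/j\}$. ∎

### Proof of Theorem 2.4

Condition (1) keeps $\omega_n$ bounded away from zero and infinity. Passing to a subsequence, we may replace it by its limit $\omega$.

By Lemma A.1(iii), the empirical law of the $z_j$ converges to that of $|N(0,\omega^2)|$. By Lemma A.1(ii), the largest $\epsilon q$ of them contribute at most $O_P(1)\,\epsilon\log(\mathrm e/\epsilon)$ to $T_j/q$. Hence, uniformly in $u\in[0,1]$,
$$T_{\lfloor uq_0\rfloor}/q\to\omega^2\psi(u).$$

We next show that $\mathbb E\,U_iU_j=\omega^2T_i+o_P(q)$ uniformly in $i\le j$. By (3), the null entries in active rows have total square $O_P(d)=o_P(q)$, so they can be deleted. In the covariance formula, replacing $\Sigma+G^TG$ by $\Omega$ costs $o_P(q)$. Replacing $\Omega$ by $\omega^2I$ costs at most
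$$4\sum_{k\text{ inactive}}\sum_{l,l'}|(\Omega-\omega^2I)_{ll'}|\,\xi_{kl}\xi_{kl'},$$
whose mean over the training set is $o(q)$ by (1).

It follows from (7) that
$$\frac{D_{\lfloor uq_0\rfloor}}{\omega^2\sqrt q}\Rightarrow\sqrt{\kappa_0}\,\psi(u)-W(\psi(u))$$
in the uniform metric on $[0,1]$. This proves the first assertion. If $p/(nmd)\to\infty$, then $\kappa\le nmd/(4p)\to0$ for every $h$. Lévy's arcsine law for the time of the Brownian minimum gives (2). ∎

### Proof of Corollary 2.5

*(a)* The limit of $V/q$ lies in $(0,1)$ almost surely. So, for small $\eta>0$, we have $\eta<z_{V+1}\le z_V<1/\eta$ with limiting probability as close to one as desired.

Choose a column $l$ with $A_{:l}\ne0$, and put $Z'=pB/\sqrt n$. Approximation (3) applies to $Z'$ with $Y$ replaced by $XA$. Given $Y_l$ and $XA_{:l}$, the pairs
$$n^{-1/2}(X_k^TY_l,\ X_k^TXA_{:l}),\qquad k\text{ inactive},$$
are independent and asymptotically bivariate normal, with covariance eigenvalues in $[c,C]$. Thus the pairs $(Z_{kl},Z'_{kl})$ visit any fixed nonempty open subset of $\mathbb R^2$ with high probability.

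In particular, some entry has $|Z_{kl}|>1/\eta$ and $|Z'_{kl}|<1$. It is selected, so the second inclusion forces $a<u_n\sqrt n/p$. Another entry has $|Z_{kl}|<\eta$ and $|Z'_{kl}|>\sup_nu_n^2$. It is discarded, so the first inclusion forces $a>u_n\sqrt n/p$. These requirements are incompatible.

*(b)* Divide (10) by $\sqrt J$. The drift vanishes, and Lévy's arcsine law applies. ∎

### Proof of Lemma 2.6

Put $H=\rho/d\in(0,1)$. For $r=1,2$, put $a_r=\operatorname{tr}(Y^T\Delta^rY)/\|Y\|^2$ and $b_r=\operatorname{tr}\Delta^r/n$. A Neumann expansion gives, uniformly in $\theta\in(0,1]$,
$$\log\frac{n\,\mathrm{GCV}(h)}{\|Y\|^2}=-2\theta(a_1-b_1)+\theta^2(3a_2-2b_2-2a_1^2+b_1^2)+O(\theta^3\delta^3).\tag{11}$$

*The linear term.* Let $M=YY^T-(\|Y\|^2/n)I$. Then $\operatorname{tr}M=0$ and
$$a_1-b_1=\frac{\sum_kX_k^TMX_k}{p\|Y\|^2}.$$
Conditions (C1) and (C2) give $\operatorname{Var}\|y\|^2\le Cd$ and $\operatorname{tr}\Omega^2\le Cd$. Hence $\|Y\|^2/(n\operatorname{tr}\Omega)\to1$ and
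$$\mathbb E\|M\|^2\le\mathbb E\|YY^T-(\operatorname{tr}\Omega)I\|^2\le Cn^2d.$$
Given $Y$, the inactive terms $X_k^TMX_k$ are independent and centered, with variances at most $C\|M\|^2$. Their sum is $O_P(n\sqrt q)$.

For active $k$, the diagonal of $M$ contributes $O_P(n\sqrt d)$. The rest is $n(n-1)$ times a U-statistic with kernel $x_kx_k'\langle y,y'\rangle$. This kernel has mean $\|A_{k:}\|^2$ and second moment at most $Cd$, and its projection $x_k\langle y,A_{k:}\rangle$ has bounded variance. The term therefore equals $n^2\|A_{k:}\|^2+O_P(n^{3/2}+n\sqrt d)$. Altogether,
$$\tilde H:=\frac pn(a_1-b_1)=H\{1+o_P(1)+O_P(\sqrt q/n)\}.$$
Since $b_1=O_P((np)^{-1/2})$, it also follows that $a_1^2+b_1^2=o_P(n/p)$.

*The quadratic term.* Let $\Delta_0=p^{-1}\sum_{k\text{ inactive}}(X_kX_k^T-I)$. It is independent of $Y$, and $\|\Delta-\Delta_0\|_{op}=O_P(n/p)$. For a unit vector $u$, the vector $p\Delta_0u$ is the sum of the independent centered vectors $v_k=X_k\langle X_k,u\rangle-u$. These satisfy
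$$\mathbb E\|v_k\|^2=n+O(1),\qquad\mathbb E\|v_k\|^4\le Cn^2,\qquad\operatorname{Cov}v_k\preceq CI.$$
Thus $\|p\Delta_0u\|^2$ has mean $pn\{1+o(1)\}$ and variance at most $C(pn^2+p^2n)$. So $(p/n)\|\Delta_0u\|^2\to1$ in $L^1$, uniformly in $u$.

Both $a_2$ and $b_2$ are convex combinations of terms $\|\Delta u\|^2$, with weights and unit vectors independent of $\Delta_0$. Hence both equal $(n/p)\{1+o_P(1)\}$.

*Conclusion.* By (11), $\hat\theta=p/(p+\hat h)$ minimizes $\theta^2\{1+o_P(1)\}-2\theta\tilde H$, with the error uniform in $\theta$. The value $\theta=H$ is in the search range. Comparison with it gives $\hat\theta\le C(H+|\tilde H|)$ with high probability. If $q=o(n^2)$, then $\tilde H/H\to1$, and the same comparison gives $(\hat\theta/H-1)^2=o_P(1)$. Both claims follow, since $q/(p+\hat h)=d\hat\theta$. ∎

### Proof of Theorem 2.7

Lemma 2.6 gives
$$\gamma^2=O_P(n^2/q^2+1/q),\qquad\kappa=O_P(1+n^2/q).$$
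When $q=o(n^2)$, it also gives $\gamma/\gamma_n\to1$ with $\gamma_n=\rho\sqrt{nm}/(2q)$. This proves (c).

If $q=o(n\sqrt{\log n})$, then $\gamma^2\log n\to\infty$, and Theorem 2.2(a) applies. Otherwise $q\ge cn\sqrt{\log n}$ along a subsequence. There $\gamma^2\log q=O_P(1)$, and Theorem 2.2(b) applies. This proves (a).

If $q\gg n\sqrt{\log n}$, then $\gamma^2\log q\to0$, and Theorem 2.2(c) gives (b). ∎

### Proof of Corollary 2.8

In each split, the threshold on the scale of $Z$ lies in $[z_{V+1},z_V]$.

In the first case, Theorems 2.7(c) and 2.3(b) show that $\mu_n^2V$ and its reciprocal are $O_P(1)$. By Lemma A.3, the threshold is $\omega\sqrt{2\log(n^2/q)}\{1+o_P(1)\}$, where $\omega^2=\max_l\Omega_{ll}$. By Lemma 2.6, every $p+\hat h$ is asymptotic to $q/\rho$. The full-data scores are normalized by $\sqrt{n+m}$, so on their scale the averaged threshold is
$$\omega\sqrt{2f\log(n^2/q)}\,\{1+o_P(1)\}.$$
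For small $\epsilon>0$, apply Lemma A.3 to the full data with $J_\pm=\lceil q(q/n^2)^{f\pm\epsilon}\rceil$. This is permitted because (3) is uniform in the penalty. It gives $J_+\le\bar V\le J_-$ with high probability.

In the second case, $V\gtrsim_Pq$ in each split, so $z_V^2\le T_V/V=O_P(1)$. Every $p+\hat h$ lies in $[p,Cp]$, so the averaged threshold is also $O_P(1)$ on the full-data scale. Lemma A.1(iii) gives $\bar V\gtrsim_Pq$. ∎

### Proof of Theorem 2.9

Put $G=(p+h)\tilde B^{(|\mathcal I|)}/n$, so that $G=A+o_P(1)$ by (4). After rescaling $s$, the candidates that keep all of $\mathcal I$ are $s(G+F_j/\sqrt n)$. Write $L(s,j)$ for their losses.

By the law of large numbers, uniformly over matrices $B'$ supported on $\mathcal I$,
$$\frac{L(B')-L(A)}m=\|B'-A\|^2+o_P(1)\,(1+\|B'-A\|^2).$$
Thus $L(1,0)=L(A)+o_P(m)$. With high probability, every candidate that omits a true entry has loss at least $L(A)+cm$, and so does every candidate $(s,0)$ with $|s|<1/2$.

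For $j\ge1$, expanding the square gives
$$L(s,j)-L(s,0)=\frac{s^2}n\|X_vF_j\|^2-2s\sqrt{\frac mn}\,U_j^A+2s^2\sqrt{\frac mn}\,(U_j^G-U_j^0).$$
Since $T_1\to\infty$, (6) shows that $U_j^A$, $U_j^G$ and $U_j^0$ are $o_P(T_j)$ uniformly in $j\ge1$. Using $n=O(m)$ and Lemma A.2(iii), we obtain
$$L(s,j)-L(s,0)=\{1+o_P(1)\}\,s^2\frac mnT_j-2s\sqrt{\frac mn}\,U_j^A,$$
uniformly in $s$ and $j\ge1$.

For $|s|\ge1/2$, this is positive for all $j\ge1$, with high probability. For every $s$, it is at least $-2(U_j^A)^2/T_j$, which is $o_P(m)$ uniformly by Lemma A.2(iii). Hence all candidates with $|s|<1/2$ lose to $(1,0)$. Every minimizer therefore has $j=0$, and so keeps exactly $\mathcal I$. ∎
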